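\documentclass[preprint,3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb R}
\newcommand{\calL}{\mathcal L}
\newcommand{\bfe}{\mathbf e}

\begin{document}

\begin{frontmatter}

\title{On the uniqueness and nature of Filippov solutions for bimodal
piecewise affine systems: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider systems without inputs that consist of two affine modes separated
by a hyperplane. A theorem of Thuan and Camlibel gives necessary conditions for
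the right-uniqueness of their Filippov solutions, and stronger conditions that
are sufficient. Under the stronger conditions, it also identifies Filippov
solutions with forward and backward Carath\'eodory solutions. We give a short
proof of the whole theorem. For necessity, we compare two scalar affine
functions on one affine subspace. For sufficiency, the main step is a single
induction that finds the order at which a solution leaves the hyperplane, in
both directions of time at once.
\end{abstract}

\begin{keyword}
Piecewise affine systems, well-posedness, Filippov solutions, Carath\'eodory
solutions, quasi-derivatives, Zeno behavior.
\end{keyword}

\end{frontmatter}

\section{Introduction}

A bimodal piecewise affine system follows one affine differential equation on
one side of a hyperplane and another on the other side. A linear plant in
feedback with an ideal relay is the standard example. As the two vector fields
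may disagree on the hyperplane, one usually passes to a differential inclusion
\cite{filippov,cortes}. Allowing either of the two velocities on the hyperplane
leads to Carath\'eodory solutions, and allowing their convex combinations leads
to Filippov solutions. The latter always exist. Their uniqueness is harder to
decide, because they may slide along the hyperplane or cross it infinitely often
in finite time.

Imura and van der Schaft \cite{imura} characterized well-posedness of bimodal
piecewise linear systems for forward Carath\'eodory solutions, by means of
lexicographic inequalities and lower triangular matrices. Filippov solutions of
such systems were treated in \cite{camlibel}, and relay systems in
\cite{lootsma,pogromsky}. For the affine case, Thuan and Camlibel
\cite[Theorem~3.1]{tc} obtained necessary conditions, and stronger sufficient
conditions, for right-uniqueness of Filippov solutions. They also showed that the
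sufficient conditions make every Filippov solution a forward and backward
Carath\'eodory solution.

More recent work concerns smooth nonlinear modes. Simpson \cite{simpson} studies
systems in which the first Lie derivatives of the switching function agree on the
switching surface. Ivanov \cite[Propositions~2.4 and~3.1]{ivanov} assumes such
agreement up to a given order. He shows that the switching function is then
correspondingly smooth along Filippov solutions, and deduces local uniqueness off
a singular set from Taylor's formula. These results do not contain the theorem of
\cite{tc}, under whose conditions the switching function can fail to be
differentiable along a solution (see Example~\ref{ex:corner}).

The aim of this paper is to prove the theorem of \cite{tc} more simply. The only
earlier proof of the full statement that we know is the original one. Its
necessity part imports a lemma that characterizes implications between systems of
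lexicographic inequalities. Its sufficiency part introduces all products of the
two system matrices, all products of their convex combinations, and an affine
term for each product. It identifies the convex hulls of these families, reduces
mixed products to pure powers by one induction, integrates by a second induction,
and appeals to time reversal for the backward property.

We use neither that lemma nor these families. For necessity, we go directly to
the order at which the triangular relation between the two modes has to be
extended. What is needed there is that two disjoint open half-spaces have
parallel boundaries. For sufficiency, we evaluate the output derivatives of the
\emph{first} mode along an arbitrary Filippov solution, whichever mode is active.
These at most $n+1$ scalar functions, where $n$ is the state dimension, behave
like a chain of integrators with positive gains. One short induction then gives
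the sign of the output on both sides of a given time.

Several ingredients are not new. Testing a mode by the first nonzero derivative
of its output is the method of \cite{imura,tc}. We keep from \cite{tc} the
argument for implication~B and a Gronwall estimate, and Cases~2 and~3 of
Section~\ref{s:A} condense the end of the necessity proof given there. The chain
of integrators is a system of quasi-derivatives, and the idea that these play the
role of ordinary derivatives at a zero is classical in disconjugacy theory (see
e.g.\ \cite{hinton,nehari}). All of these steps are proved below. Apart from
textbook facts, the only result we quote is the existence of Filippov solutions.

Section~\ref{s:systems} fixes the class of systems and the solution concepts.
Section~\ref{s:unique} states the theorem, and Section~\ref{s:switching} records
what the argument says about switching. The proofs are collected in
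Section~\ref{s:proofs}, and Section~\ref{s:conclusions} concludes.

\section{Bimodal piecewise affine systems}\label{s:systems}

Let $A_1,A_2\in\R^{n\times n}$, $e_1,e_2,c\in\R^n$ with $c\ne0$, and $f\in\R$. The
vector field of mode $i\in\{1,2\}$ and the output are
\[
v_i(\xi)=A_i\xi+e_i,\qquad y(\xi)=c^T\xi+f .
\]
Mode~1 acts where $y\leq0$ and mode~2 where $y\geq0$. The system is thus
\begin{equation}\label{e:F}
\dot x(t)\in F(x(t)),\qquad
F(\xi)=\{v_i(\xi)\mid i\in\{1,2\},\ (-1)^iy(\xi)\geq0\},
\end{equation}
and its convexification is
\begin{equation}\label{e:G}
\dot x(t)\in G(x(t)),\qquad G(\xi)=\conv F(\xi).
\end{equation}
We adopt the solution concepts of \cite{tc}.

\begin{definition}
Let $x:\R\to\R^n$ be locally absolutely continuous with $x(0)=\xi$. It is a
\emph{Carath\'eodory solution} for the initial state $\xi$ if \eqref{e:F} holds
almost everywhere, and a \emph{Filippov solution} if \eqref{e:G} does. A
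Carath\'eodory solution is \emph{forward} (\emph{backward}) if every $t^*\in\R$
admits an index $i$ and an $\epsilon>0$ such that
\begin{equation}\label{e:mode}
\dot x(t)=v_i(x(t))\quad\text{and}\quad(-1)^iy(x(t))\geq0
\end{equation}
throughout $(t^*,t^*+\epsilon)$ (throughout $(t^*-\epsilon,t^*)$). A Filippov
solution is \emph{right-unique} if each Filippov solution with the same initial
state agrees with it on some interval $[0,\epsilon)$, $\epsilon>0$.
\end{definition}

The maps $G$ and $-G$ are upper semicontinuous with nonempty compact convex
values, and their linear growth excludes escape in finite time. The existence and
continuation theorems in \cite[Chapter~2, \S7]{filippov} therefore give the
following.

\begin{proposition}\label{p:exist}
Every initial state has at least one Filippov solution, defined on all of $\R$.
\end{proposition}

We use this only to extend a solution of \eqref{e:G} from a compact interval to
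$\R$, by attaching time-shifted Filippov solutions at its two ends.

\section{Uniqueness of solutions}\label{s:unique}

The symbols $\succ$ and $\succeq$ denote the lexicographic order: $u\succ w$ means
that $u-w$ has a nonzero entry and that the first such entry is positive. Let
$\calL_m$ be the group of $m\times m$ lower triangular matrices with positive
diagonal. For $k\geq0$, put
\[
T_i^k=\col(c^T,c^TA_i,\dots,c^TA_i^k),\qquad
\bfe_i^k=\col(f,c^Te_i,\dots,c^TA_i^{k-1}e_i),
\]
where $\bfe_i^0=f$. The observability index $h_i$ is the largest $k$ for which
$T_i^k$ has full row rank. Define the vector $p_i$ and the number $\rho_i$ by
\begin{equation}\label{e:rho}
c^TA_i^{h_i+1}=p_i^TT_i^{h_i},\qquad
\rho_i=c^TA_i^{h_i}e_i-p_i^T\bfe_i^{h_i}.
\end{equation}

\begin{theorem}[Thuan and Camlibel {\cite[Theorem~3.1]{tc}}]\label{t:main}
Put $h=\min\{h_1,h_2\}$, and number the following statements about the system
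\eqref{e:F}.
\begin{enumerate}
\item[1.] All Filippov solutions are right-unique.
\item[2.] All Filippov solutions are forward as well as backward Carath\'eodory
solutions.
\item[3.] $T_1^k=MT_2^k$ and $\bfe_1^k\succ M\bfe_2^k$ for some
$k\in\{1,\dots,h+1\}$ and $M\in\calL_{k+1}$.
\item[4.] $T_1^h=MT_2^h$ and $\bfe_1^h=M\bfe_2^h$ for some $M\in\calL_{h+1}$, and
either ($h_1<h_2$ and $\rho_1>0$) or ($h_1>h_2$ and $\rho_2<0$).
\item[5.] $h_1=h_2$, and $T_1^{h+1}=MT_2^{h+1}$ and $\bfe_1^{h+1}=M\bfe_2^{h+1}$
for some $M\in\calL_{h+2}$.
\item[6.] $A_1\xi+e_1=A_2\xi+e_2$ whenever $T_1^{h+1}\xi+\bfe_1^{h+1}=0$.
\end{enumerate}
They are related as follows.
\begin{enumerate}
\item[A.] Statement 1 implies at least one of statements 3, 4 and 5.
\item[B.] Statements 1 and 5 together imply statement 6.
\item[C.] Statements 5 and 6 together imply statement 2.
\item[D.] Statements 5 and 6 together imply statement 1.
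\end{enumerate}
\end{theorem}

The proof is in Section~\ref{s:proofs}. The next example shows why C and D cannot
be obtained by applying Taylor's formula to $y(x(t))$.

\begin{example}\label{ex:corner}
Take $n=1$, $A_1=A_2=0$, $e_1=1$, $e_2=2$, $c=1$ and $f=0$. Then $h_1=h_2=0$,
statement~5 holds with $M=\diag(1,\frac12)$, and statement~6 holds vacuously. Along
the solution through the origin, the output equals $t$ for $t\leq0$ and $2t$ for
$t\geq0$. It is not differentiable at $t=0$, but its ratio to $t$ stays between two
positive constants. Lemma~\ref{l:order} establishes the general form of this
weaker property.
\end{example}

\section{Switching behavior}\label{s:switching}

A time $t^*$ is a \emph{switching time} of a Filippov solution unless
\eqref{e:mode} holds with a single index $i$ on a neighborhood of $t^*$. The system
is \emph{Zeno-free} if no Filippov solution has switching times that accumulate at
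a finite time. Our proof of Theorem~\ref{t:main} also yields the following
description, which includes the Zeno-freeness result \cite[Theorem~4.1]{tc}.

\begin{corollary}\label{c:zeno}
Suppose that statements 5 and 6 hold. Then every initial state has exactly one
Filippov solution. This solution either lies in the hyperplane $y=0$ and obeys
both modes for all time, or meets the hyperplane only finitely often in each
bounded time interval. In particular, the system is Zeno-free.
\end{corollary}

\section{Proofs}\label{s:proofs}

\subsection{Proof of Theorem~\ref{t:main}}

Let $x_i(t;\xi)$ be the solution of $\dot x=v_i(x)$, $x(0)=\xi$. Define affine
functions
\[
y_i^0=y,\qquad y_i^{j+1}(\xi)=c^TA_i^jv_i(\xi),\qquad
Y_i^k(\xi)=\col\big(y_i^0(\xi),\dots,y_i^k(\xi)\big)=T_i^k\xi+\bfe_i^k .
\]
Then $y_i^{j+1}$ is the derivative of $y_i^j$ along $v_i$, so that $y_i^j(\xi)$ is the
$j$th derivative of $y(x_i(t;\xi))$ at $t=0$. By \eqref{e:rho},
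\begin{equation}\label{e:top}
y_i^{h_i+1}=p_i^TY_i^{h_i}+\rho_i .
\end{equation}
It follows that
\begin{equation}\label{e:inv}
Y_i^{h_i+1}(\xi)=0\quad\Longrightarrow\quad
Y_i^{h_i+1}(x_i(t;\xi))=0\ \text{ for all }t\in\R .
\end{equation}
Indeed, the premise forces $\rho_i=0$, and then $Y_i^{h_i}(x_i(t;\xi))$ solves a
homogeneous linear differential equation with zero initial value.

Call mode $i$ \emph{admissible} at $\xi$ if $(-1)^iy(x_i(t;\xi))\geq0$ for all small
$t\geq0$. By Taylor's formula and \eqref{e:inv}, this is the case whenever
\begin{equation}\label{e:test}
(-1)^iY_i^k(\xi)\succ0\ \text{ for some }k,\qquad\text{or}\qquad
(-1)^iY_i^{h_i+1}(\xi)\succeq0 .
\end{equation}

\begin{lemma}\label{l:both}
Suppose that statement 1 holds and that both modes are admissible at $\xi$. Then
$v_1(\xi)=v_2(\xi)$, and $y_1^j(\xi)=y_2^j(\xi)=0$ for all $j$.
\end{lemma}

\begin{proof}
Both $x_1(\cdot\,;\xi)$ and $x_2(\cdot\,;\xi)$ solve \eqref{e:G} on some interval
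$[0,\epsilon]$, and these arcs extend to Filippov solutions by
Proposition~\ref{p:exist}. Hence they coincide for small $t\geq0$. Their common
output is both nonpositive and nonnegative there, so it vanishes. Now take right
derivatives at $t=0$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{t:main}.A}\label{s:A}

Let $k$ be the largest integer in $\{1,\dots,h+1\}$ such that
$Y_1^{k-1}=NY_2^{k-1}$ for some $N\in\calL_k$. It exists because $Y_1^0=Y_2^0$. The
maps $Y_1^{k-1}$ and $Y_2^{k-1}$ have the same zero set $S$, which is a nonempty
affine subspace since $T_i^{k-1}$ has full row rank. Let $g_i$ be the restriction
of $y_i^k$ to $S$, so that
\[
Y_i^k=\col(0,\dots,0,g_i)\quad\text{on }S .
\]
If $k\leq h_i$, then $T_i^k$ has full row rank and $g_i$ takes every real value. If
$k=h_i+1$, then $g_i$ is the constant $\rho_i$ by \eqref{e:top}. We claim that either
statement~4 holds or
\begin{equation}\label{e:ab}
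g_1=\alpha g_2+\beta\quad\text{for some }\alpha>0\text{ and }\beta\geq0 .
\end{equation}

\emph{Case 1: $k\leq h$.} Both $g_i$ take every real value. By \eqref{e:test} and
Lemma~\ref{l:both}, no point of $S$ satisfies $g_1<0<g_2$. So $g_1\geq0$ on the
half-space $\{g_2>0\}$ of $S$, and hence on its boundary $\{g_2=0\}$. A nonnegative
affine function on an affine subspace is constant, so $g_1$ equals some
$\beta\geq0$ on this boundary. Thus $g_1=\alpha g_2+\beta$ for some $\alpha$. Letting
$g_2\to\infty$ shows that $\alpha\geq0$, and $\alpha\ne0$ as $g_1$ is not constant.

\emph{Case 2: $k=h+1$ and $h_1=h_2$.} Here $g_i=\rho_i$ for both $i$. If
$\rho_1\leq0\leq\rho_2$, then both modes are admissible on $S$ by \eqref{e:test}, and
Lemma~\ref{l:both} gives $\rho_1=\rho_2=0$. So $\rho_1>0$, or $\rho_2<0$, or both are
zero. Accordingly, $\beta=\rho_1-\alpha\rho_2$ is nonnegative for small, for large, or
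for all $\alpha>0$.

\emph{Case 3: $k=h+1$ and $h_1\ne h_2$.} Write $\{i,j\}=\{1,2\}$ with $h_i<h_j$, and
choose $\xi\in S$ with $(-1)^jg_j(\xi)>0$. Mode $j$ is admissible at $\xi$ and
$y_j^k(\xi)\neq0$, so mode $i$ is not admissible at $\xi$ by Lemma~\ref{l:both}. In
view of \eqref{e:test}, this forces $(-1)^i\rho_i<0$. Hence statement~4 holds with
$M=N$, and the claim is proved.

Suppose now that \eqref{e:ab} holds, by Case~1 or Case~2. The affine function
$y_1^k-\alpha y_2^k-\beta$ vanishes on the nonempty zero set of $Y_2^{k-1}$, so it
equals $r^TY_2^{k-1}$ for some $r\in\R^k$. Therefore
\[
Y_1^k=MY_2^k+\col(0,\dots,0,\beta),\qquad
M=\begin{bmatrix}N&0\\ r^T&\alpha\end{bmatrix}\in\calL_{k+1}.
\]
If $\beta>0$, we have statement~3. If $\beta=0$, the maximality of $k$ excludes
Case~1, and we have statement~5. \qed

\subsubsection{Proof of Theorem~\ref{t:main}.B}

Let $Y_1^{h+1}(\xi)=0$. Statement~5 gives $h_1=h_2=h$ and $Y_2^{h+1}(\xi)=0$. Both modes
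are then admissible at $\xi$ by \eqref{e:test}, and Lemma~\ref{l:both} yields
$v_1(\xi)=v_2(\xi)$. \qed

\subsubsection{Proof of Theorem~\ref{t:main}.C and
Theorem~\ref{t:main}.D}\label{s:CD}

We write $u\asymp t^m$ if $u(t)/t^m$ lies between two positive constants for all
small $t\ne0$ \emph{of either sign}. Estimates on derivatives are meant almost
everywhere. If $u$ is absolutely continuous with $u(0)=0$, then
$u(t)=t\int_0^1\dot u(st)\,ds$. For integers $m\geq0$, this gives
\begin{equation}\label{e:int}
\dot u\asymp t^m\ \Longrightarrow\ u\asymp t^{m+1},\qquad\quad
\dot u=O(|t|^m)\ \Longrightarrow\ u=O(|t|^{m+1}).
\end{equation}

\begin{lemma}\label{l:order}
Suppose that statement 5 holds and that $Y_1^{h+1}(\xi)\neq0$. Let
$\gamma=y_1^q(\xi)$ be the first nonzero entry of this vector. Then
$y(x(t))/\gamma\asymp t^q$ for every Filippov solution $x$ with $x(0)=\xi$.
\end{lemma}

\begin{proof}
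We have $Y_1^{h+1}=MY_2^{h+1}$, where we index the entries $m_{jl}$ of $M$ from $0$.
Let $0\leq j\leq h$. The derivative of $y_1^j$ along $v_1$ is $y_1^{j+1}$. Since
$y_1^j=\sum_{l\leq j}m_{jl}y_2^l$, its derivative along $v_2$ is
\[
\sum_{l\leq j}m_{jl}\,y_2^{l+1}
=\frac{m_{jj}}{m_{j+1,j+1}}\,y_1^{j+1}
+\big(\text{a linear combination of }y_1^0,\dots,y_1^j\big),
\]
where we substituted $Y_2^{h+1}=M^{-1}Y_1^{h+1}$. For almost all $t$, the velocity
$\dot x(t)$ is a convex combination of $v_1(x(t))$ and $v_2(x(t))$. Hence the
functions $z_j(t)=y_1^j(x(t))/\gamma$ satisfy
\begin{equation}\label{e:chain}
\dot z_j=a_j(t)\,z_{j+1}+O\big(|z_0|+\dots+|z_j|\big),\qquad 0\leq j<q,
\end{equation}
with $a_j(t)$ between the positive numbers $1$ and $m_{jj}/m_{j+1,j+1}$. Moreover,
$z_q(0)=1$ and $z_j(0)=0$ for $j<q$.

We show for $\ell=q,q-1,\dots,0$ that
\begin{equation}\label{e:ind}
z_\ell\asymp t^{q-\ell}\qquad\text{and}\qquad
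z_j=O(|t|^{q-\ell+1})\quad\text{for }j<\ell .
\end{equation}
As $G$ is bounded on bounded sets, $x$ is locally Lipschitz, which settles
$\ell=q$. If \eqref{e:ind} holds for some $\ell\geq1$, then inserting it into
\eqref{e:chain} gives
\[
\dot z_{\ell-1}\asymp t^{q-\ell}\qquad\text{and}\qquad
\dot z_j=O(|t|^{q-\ell+1})\quad\text{for }j<\ell-1 .
\]
By \eqref{e:int}, we obtain \eqref{e:ind} for $\ell-1$. The case $\ell=0$ is the
assertion of the lemma.
\end{proof}

Assume statements 5 and 6. Both implications will follow from one property.
\begin{enumerate}
\item[(P)] For each $\xi$ there are indices $i_+$ and $i_-$, depending only on $\xi$,
such that every Filippov solution $x$ with $x(0)=\xi$ satisfies
\[
x(t)=x_i(t;\xi)\quad\text{and}\quad(-1)^iy(x(t))\geq0
\]
with $i=i_+$ for all small $t\geq0$, and with $i=i_-$ for all small $t\leq0$.
\end{enumerate}

If $Y_1^{h+1}(\xi)\ne0$, then $y(x(t))$ has the sign of $\gamma t^q$ for small $t\neq0$
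by Lemma~\ref{l:order}. On each side of $t=0$, the solution thus lies in an open
half-space determined by $\xi$. There \eqref{e:G} is the differential equation of a
single mode, and (P) follows.

If $Y_1^{h+1}(\xi)=0$, we argue as in \cite{tc}. Put $x^*=x_1(\cdot\,;\xi)$. By
\eqref{e:inv} and statement~6, we have $y(x^*)=0$ and $\dot x^*=v_1(x^*)=v_2(x^*)$ on
$\R$. So $\dot x-\dot x^*$ is almost everywhere a convex combination of $A_1(x-x^*)$
and $A_2(x-x^*)$, whence
\[
\|\dot x-\dot x^*\|\leq\max\{\|A_1\|,\|A_2\|\}\,\|x-x^*\| .
\]
Gronwall's inequality gives $x=x^*$ on $\R$, and (P) holds with $i_+=i_-=1$.

Implication D is immediate from (P). For C, let $x$ be a Filippov solution, let
$t^*\in\R$, and apply (P) to $x(t^*+\cdot)$. This gives \eqref{e:mode} on an interval
to the right of $t^*$ and on an interval to its left. It also shows that the right
derivative of $x$ at $t^*$ belongs to $F(x(t^*))$. Hence \eqref{e:F} holds wherever
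$x$ is differentiable, and $x$ is a forward and backward Carath\'eodory solution.
\qed

\subsection{Proof of Corollary~\ref{c:zeno}}

The set of times at which two Filippov solutions agree is closed, and it is open
by (P). Together with Proposition~\ref{p:exist}, this gives exactly one solution $x$
for each initial state. If $Y_1^{h+1}(x(t^*))=0$ for some $t^*$, then the Gronwall
argument of Section~\ref{s:CD}, applied to $x(t^*+\cdot)$, shows that $x$ lies in the
hyperplane and obeys both modes on $\R$. In this case there are no switching times.
Otherwise, Lemma~\ref{l:order} applies at every time and shows that the closed set
$\{t\mid y(x(t))=0\}$ consists of isolated points. This set is therefore finite in
each bounded interval, and it contains all switching times. \qed

\section{Conclusions}\label{s:conclusions}

We have reproved all four implications of the theorem of Thuan and Camlibel under
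the original hypotheses. The necessary conditions come from the scalar relation
\eqref{e:ab}. The sufficient conditions work because of the chain \eqref{e:chain},
whose form is shared by the two modes and is preserved by convex combinations. The
gap between the two sets of conditions, pointed out in \cite{tc}, is not addressed
here. Since the estimate \eqref{e:ind} depends only on the form of \eqref{e:chain},
it may also be useful for nonlinear modes whose Lie derivatives are triangularly
related.

\end{document}
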